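# On the invariance property of data-based partitions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We find the form of every nonsingular measurable change of variable in $\mathbb R^d$ that preserves a location-scale invariant, almost everywhere continuous statistic or partition rule. In suitable linear coordinates, some variables are ignored, some are used only through their ranks, and the rest can be changed only by birational maps of bounded degree. Among groups containing the location-scale maps, we then characterize those that preserve an almost everywhere continuous partition rule whose histogram is consistent for every density.

AMS 2020 Subject classification: Primary 62G07. Secondary 62A01, 62G30, 14E07.

Key Words: histogram, data-based partition, invariance, ranks, scales of measurement

---

This paper asks how far the measurement of the data can be changed without changing the cells of a data-based histogram. We answer the question for all almost everywhere continuous rules that do not depend on the origin and the unit.

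Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\Omega=\mathbb R^d$, and let $\lambda$ be Lebesgue measure. A *partition rule* assigns to each sample of size $n$ a countable Borel partition of $\Omega$. If $\Delta_n(x)$ is the cell containing $x$, the histogram is

$$f_n(x)=\frac{\#\{i\le n: X_i\in\Delta_n(x)\}}{n\,\lambda(\Delta_n(x))},\tag{1}$$

with $f_n=0$ on cells of zero or infinite measure. It is *consistent* for $f$ if $E\int|f_n-f|\to0$.

Chen and Rubin [6] gave a sufficient condition for consistency, and more general conditions followed in [21] and [9]. Their examples are of two kinds. The rules of Van Ryzin [17] and Abou-Jaoude [1] cut the line at order statistics, so their cells follow every increasing transformation of the data. The cells of Scott's rule [12], anchored at the sample mean, follow changes of origin and unit.

One reason given in [6] for using the $L_1$ distance is that it does not depend on how the data are measured. It is natural to want the same of the cells, and hence of the cell counts. Is there anything between the two kinds of rule? When $d>1$, is there a substitute for order statistics other than ranking one variable at a time? Under the two assumptions above, we show that ranks and ignored variables account for all invariance beyond a finite-dimensional family of rational maps.

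Statistical work on invariance usually starts from a given group and finds the invariant procedures; see [8], [18] and [13]. The reverse problem has been solved for particular relations. Alexandrov [2], Zeeman [20] and Rothaus [11] treated the order defined by a cone. Balister et al. [4] treated the integer part of the distance in a normed space, and found a splitting into flexible and rigid coordinates that resembles ours. On the line, Narens [10] and Alper [3] explained Stevens' list of scales [15], assuming that the transformations are increasing and are determined by a fixed number of values. We know of no earlier theorem for a general statistic. We assume no continuity, monotonicity or finite parametrization of the transformations.

The main result uses the following notions. A *change of measurement* is a Borel bijection $g$ between two subsets of $\Omega$ of full measure, such that $g$ and $g^{-1}$ carry null sets to null sets. Maps that agree almost everywhere are identified. For $\mathbf x\in\Omega^m$ we write $g\mathbf x=(gx_1,\dots,gx_m)$, and $a\mathbf x+b$ is understood in the same way.

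A *statistic* is a Borel function $F:\Omega^m\to\mathbb R$. We call $g$ a *symmetry* of a family of statistics, in which $m$ may vary, if every member satisfies

$$F(g\mathbf x)=F(\mathbf x)\quad\text{a.e.}\tag{2}$$

A partition rule is identified with the family

$$F_n(x_1,\dots,x_n,x,x')=1\{x\text{ and }x'\text{ share a cell when the sample is }x_1,\dots,x_n\},\tag{3}$$

which we assume to be Borel. Here (2) says that the transformed data produce the transformed cells.

A map is *birational* if it is rational and has a rational inverse. Let $\mathcal P$ be a finite-dimensional space of polynomial vector fields on $\mathbb R^s$ that contains the constant fields $e_1,\dots,e_s$ and the field $e_0(z)=z$. Put $\beta^*V=(D\beta)^{-1}V\circ\beta$, and let $\Gamma(\mathcal P)$ be the group of birational maps $\beta$ with $\beta^*\mathcal P=\mathcal P$. We have

$$\beta^*e_0=\sum_{k=1}^s\beta_k\,\beta^*e_k .\tag{4}$$

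So, by Cramer's rule, the members of $\Gamma(\mathcal P)$ have bounded degree.

**Theorem 1:**

*Suppose a countable family of statistics satisfies conditions (A) and (B). Then there are linear coordinates $x=(u,y,z)\in\mathbb R^{d_0}\times\mathbb R^r\times\mathbb R^s$, where any factor may be absent, and a space $\mathcal P$ as above, with these properties.*

*(i) Each statistic is a.e. a function of the $z$-coordinates of its arguments and of their ranks in each of $y_1,\dots,y_r$.*

*(ii) Every symmetry has a.e. the form*

$$g(u,y,z)=\big(g_0(u,y,z),\ \alpha_1(y_{\sigma(1)}),\dots,\alpha_r(y_{\sigma(r)}),\ \beta(z)\big),\tag{5}$$

*where $\sigma$ is a permutation, each $\alpha_i$ is a homeomorphism of the circle $\mathbb R\cup\{\infty\}$, and $\beta\in\Gamma(\mathcal P)$.*

*(A) Every map $x\mapsto ax+b$, with $a>0$ and $b\in\Omega$, is a symmetry.*

*(B) Each statistic is continuous at almost every point.*

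Condition (B) holds for the rules mentioned above, and for every rule defined by finitely many polynomial inequalities. The next theorem shows that the form (5) cannot be narrowed.

**Theorem 2:**

*Let $G$ be a group of changes of measurement that contains all the maps in (A). The following are equivalent.*

*(a) $G$ consists of symmetries of a partition rule that satisfies (B) and whose histogram is consistent for some density.*

*(b) The same holds with a histogram that is consistent for every density.*

*(c) For some linear coordinates with $d_0=0$ and some $\mathcal P$, every member of $G$ has the form (5).*

Roughly, the proof runs as follows. Condition (A) forces the symmetries to be continuous. Where a ball touches a level set of a statistic, a small symmetry must satisfy a linear inequality up to a quadratic error, and by (A) this holds at every location and scale. The directions in which these inequalities permit oscillation are the rank coordinates. In the other directions, small symmetries are close to polynomial vector fields. We apply this to the conjugates by $g$ of small translations and dilations, and recover $g$ from (4).

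We begin with two reductions. Call a set *regular* if it is the closure of its interior. Two regular sets that agree a.e. in an open set agree there exactly.

For all but countably many $c$, the set $\{F=c\}$ is null. By (B), the set $\{F>c\}$ then has a null boundary, so it agrees a.e. with a regular set $Z$. Using a countable dense set of such $c$ for each $F$, we obtain countably many regular sets $Z$. The symmetries are the changes of measurement that preserve every $Z$ up to null sets. By (A), $aZ+b=Z$. Sets with $m=1$ are trivial, and we discard them.

Let $Z^l_x$ be the section of $Z$ obtained by fixing its $l$th argument at $x$. Then $Z^l_x=Z^l_0+x$, and $Z^l_0$ is a regular cone. Put

$$N=\{e\in\Omega: Z^l_0+e=Z^l_0\text{ for all }Z\text{ and }l\}.$$

This is a subgroup that is invariant under dilations, hence a linear subspace. It consists of the vectors that can be added to any single argument without effect. If $g$ is a symmetry, Fubini's theorem gives, for a.e. $x$,

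$$Z^l_{gx}=g(Z^l_x)\quad\text{up to null sets, for all }Z\text{ and }l.\tag{6}$$

Thus, on a set of full measure, $x-x'\in N$ if and only if $gx-gx'\in N$. So $g$ induces a change of measurement of $\Omega/N$ that preserves the quotient sets. We take $u$ to be the coordinate along $N$ and pass to the quotient. **Until Theorem 1 is proved, we assume $N=\{0\}$.**

A *local symmetry* is a homeomorphism $h:O\to O'$ between open subsets of $\Omega$ such that $\mathbf x\in Z\Leftrightarrow h\mathbf x\in Z$ for every $Z$ and every $\mathbf x\in O^m$. By regularity, a homeomorphism that agrees a.e. on its domain with a symmetry is a local symmetry.

The proof of Theorem 1 rests on six lemmas.

**Lemma 1:**

*Let $g$ be a symmetry.*

*(a) Let $\rho_j$ be symmetries that are diffeomorphisms of $\Omega$, with $\rho_j^{\pm1}\to\mathrm{id}$ in $C^1$ on compact sets. Then $g^{-1}\rho_jg\to\mathrm{id}$ essentially uniformly on compact sets.*

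*(b) The map $g$ agrees a.e. with a local symmetry $U_g\to U_{g^{-1}}$ whose graph is closed in $\Omega^2$. Here $U_g$ is the open set of points near which $g$ is essentially bounded, and it has full measure.*

Proof:

(a) Put $g_j=g^{-1}\rho_jg$. If $H_j\to H$ locally in measure on a power of $\Omega$, then also $H_j\circ g_j^{-1}\to H$. Indeed, composition with the fixed maps $g^{\pm1}$ preserves this convergence, and for $\rho_j^{-1}$ the assertion follows from Lusin's theorem and the local bounds on the Jacobians.

If (a) fails, then along a subsequence there are points $x_j\to x$ at which (6) holds for $g_j$ and $|g_jx_j-x_j|\ge\delta>0$. Let $\chi$ be the indicator of any $Z^l_0$. Then

$$\chi(\,\cdot-g_jx_j)=\chi(g_j^{-1}(\cdot)-x_j)\longrightarrow\chi(\,\cdot-x)$$

locally in measure. With $b_j=g_jx_j-x$, this says that $H_j=\chi(\,\cdot-b_j)\to\chi$. Any finite limit point of $b_j$ would be a nonzero member of $N$.

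We may therefore assume that $|b_j|\to\infty$ and $b_j/|b_j|\to e$. Put $a_j=1+1/|b_j|$. Since $Z^l_0$ is a cone,

$$H_j(\mathbf q-b_j/|b_j|)=\chi(\mathbf q-a_jb_j)=H_j(\mathbf q/a_j).$$

In the limit, $\chi(\,\cdot-e)=\chi$ a.e. Hence $e\in N$, a contradiction.

(b) Apply (a) to $g^{-1}$ and the translations. For each $R$,

$$\operatorname{ess\,sup}\{|g(x+b)-g(x)|:\ |gx|\le R\}\to0\quad\text{as }b\to0.\tag{7}$$

By Fubini's theorem there is $\delta_R>0$ such that

$$\text{for a.e. }x\text{ with }|gx|\le R,\text{ the ball of radius }\delta_R\text{ about }x\text{ lies in }U_g.\tag{8}$$

So $U_g$ has full measure. By (7), the mollifications of $g$ converge uniformly on compact subsets of $U_g$, so we may take $g$ continuous there. The same holds for $g^{-1}$.

Suppose $x_j\in U_g$, $x_j\to x$ and $gx_j\to x'$. After moving $x_j$ slightly, we have $g^{-1}gx_j=x_j$, and (8) applies to $g$ at $x_j$ and to $g^{-1}$ at $gx_j$. Hence $x\in U_g$, $x'\in U_{g^{-1}}$, $gx=x'$ and $g^{-1}x'=x$. So the graph is closed. Taking constant sequences, and interchanging $g$ and $g^{-1}$, shows that $g$ is a homeomorphism onto $U_{g^{-1}}$. q.e.d.

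From now on we use these continuous versions.

A *contact* is a point $\mathbf x$ of some $Z$, together with covectors $\nu_1,\dots,\nu_m$, such that for some constant $C$

$$\sum_l\nu_l\cdot(x_l'-x_l)\le C|\mathbf x'-\mathbf x|^2\quad\text{for all }\mathbf x'\in Z.$$

It is enough to check this near $\mathbf x$. Taking $\mathbf x'=\mathbf x+b$ with $b$ small gives $\sum_l\nu_l=0$. Also, $(a\mathbf x+b,\nu)$ is a contact with constant $C/a$. So every local symmetry $h$ defined at the points $ax_l+b$ satisfies

$$\sum_l\nu_l\cdot(h-\mathrm{id})(ax_l+b)\le\frac Ca\sum_l|(h-\mathrm{id})(ax_l+b)|^2.\tag{9}$$

A nonzero vector $w$ and a nonzero covector $\zeta$ form an *ordinal pair* if

$$\sum_{l:\ \zeta\cdot x_l=c}\nu_l\cdot w=0\quad\text{for every contact and every }c\in\mathbb R.\tag{10}$$

**Lemma 2:**

*There are linear coordinates $x=(y_1,\dots,y_r,z)$, with $z\in\mathbb R^s$, such that the following hold.*

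*(a) In every ordinal pair, $w$ is parallel to one of the $y_i$-axes.*

*(b) Whether $\mathbf x\in Z$ depends only on the $z$-coordinates and, for each $i$, on the relations $<,=,>$ among the $y_i$-coordinates of $x_1,\dots,x_m$.*

*(c) There are $K,\delta>0$ with this property. If a local symmetry is defined on the $K$-neighborhood of an open convex set and moves each point there by less than $\delta$, then on that set its $y_i$-coordinate is a strictly increasing function of $y_i$ alone, for each $i$.*

Proof:

Let $(w,\zeta)$ be ordinal and let $Q\in C_c^\infty(\mathbb R)$. The flow of the field $Q(\zeta\cdot x)w$ preserves each $Z$, by the following argument of Bony [5]. The field $W(\mathbf x)=(Q(\zeta\cdot x_l)w)_l$ on $\Omega^m$ is Lipschitz. If $\mathbf x$ is a point of $Z$ nearest to $\mathbf p$, then $(\mathbf x,\mathbf p-\mathbf x)$ is a contact, and (10) gives $(\mathbf p-\mathbf x)\cdot W(\mathbf x)=0$. Along the flow, the upper right derivative of $\operatorname{dist}(\mathbf p,Z)^2$ is therefore at most

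$$2(\mathbf p-\mathbf x)\cdot(W(\mathbf p)-W(\mathbf x))\le \text{const}\cdot\operatorname{dist}(\mathbf p,Z)^2 .$$

Gronwall's inequality, applied for $Q$ and for $-Q$, proves the assertion.

Suppose $\zeta\cdot w=0$. When the numbers $\zeta\cdot x_l$ are distinct, these flows can add $\pm w$ to one argument and fix the others. Such $\mathbf x$ are dense in $Z$, so $w\in N$, which is impossible.

We may thus normalize $\zeta\cdot w=1$ and write $x=tw+x'$, with $\zeta\cdot x'=0$. Compositions of the flows fix $x'$. They carry any $(t_1,\dots,t_m)$ to any other tuple with the same order relations. So membership in $Z$ depends only on $\mathbf x'$ and on these relations.

Each strict ordering $\omega$ of $t_1,\dots,t_m$ therefore determines a regular set $Z_\omega$ of admissible $\mathbf x'$. Since $w\notin N$, for some $Z$ these sets are not all equal. Hence $Z_\omega\not\subset Z_{\omega'}$ for two orderings that differ by an exchange of neighbors. Number the arguments so that these neighbors are $1$ and $2$, with $t_1<t_2$ in $\omega$. By regularity, $Z_\omega\setminus Z_{\omega'}$ has an interior point. We obtain a point $\mathbf p$ with $\zeta\cdot p_1=\zeta\cdot p_2$, and $\delta>0$, such that

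$$\mathbf x\in Z\iff\zeta\cdot x_1\le\zeta\cdot x_2\qquad\text{whenever }\max_l|x_l-p_l|<2\delta.$$

The same holds near every translate of $\mathbf p$.

Let $K=\max_l|p_l-p_1|+\delta$, let $h$ be a local symmetry as in (c), and let $x$ lie in the convex set. For $|\xi|,|\xi'|<\delta$ with $\zeta\cdot\xi<\zeta\cdot\xi'$, we get

$$\zeta\cdot h(x+\xi)\le\zeta\cdot h(x+p_2-p_1+\xi)<\zeta\cdot h(x+\xi').$$

By continuity, $\zeta\cdot h$ is locally a strictly increasing function of $\zeta\cdot x$. By convexity, it is one on the whole set.

Now let $(w',\zeta')$ be another normalized ordinal pair. If $\zeta'$ is proportional to $\zeta$, rescale the pair so that $\zeta'=\zeta$. Then $(w-w',\zeta)$ satisfies (10) and $\zeta\cdot(w-w')=0$, so $w=w'$. Otherwise, apply the preceding paragraph to the flow of $Q(\zeta'\cdot x)w'$ for small times. It shows that $Q(\zeta'\cdot x)\,\zeta\cdot w'$ is a function of $\zeta\cdot x$, whence $\zeta\cdot w'=0$.

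Up to scalars, the ordinal pairs thus form a biorthogonal system $(w_i,\zeta_i)$, $1\le i\le r$, with $r\le d$. Put $y_i=\zeta_i\cdot x$, and let $z$ be linear coordinates of $x-\sum y_iw_i$. Property (a) is now clear. Properties (b) and (c) follow by treating one $y_i$ at a time. q.e.d.

Call a vector *vertical* if its $y$-coordinates vanish. By Lemma 2(a), no ordinal pair has a vertical $w$.

**Lemma 3:**

*There is an integer $D$ with this property. Let $V$ be a locally bounded measurable vertical field on a connected open set $O$. Suppose that for each contact and each $a>0$,*

$$\sum_l\nu_l\cdot V(ax_l+b)=0\quad\text{for a.e. }b\text{ with }a\mathbf x+b\in O^m.\tag{11}$$

*Then $V$ is a.e. a polynomial of degree at most $D$ in $z$ alone.*

Proof:

Integrate (11) against a test function of $b$, and differentiate $k\ge0$ times at $a=0$. This gives $P(\partial)\cdot V=0$ in the sense of distributions, where

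$$P(\xi)=\sum_l(\xi\cdot x_l)^k\,\nu_l^z$$

and $\nu_l^z$ is the $z$-part of $\nu_l$.

We claim that for every complex $\xi\ne0$ these rows, taken over all contacts and all $k$, span $\mathbb C^s$. If not, they all annihilate a complex vertical $w\ne0$. By Vandermonde's determinant, the sum of $\nu_l\cdot w$ over each level set of $l\mapsto\xi\cdot x_l$ is then zero. Multiply $w$ and $\xi$ by scalars so that their real parts are nonzero. Then $(\operatorname{Re}w,\operatorname{Re}\xi)$ is an ordinal pair, a contradiction.

The next step is classical; compare Smith [14]. The $s\times s$ minors $M(\xi)$ of these rows have no common zero other than $0$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $D+1$. By Cramer's rule, $M(\partial)V=0$ for each minor. So $V$ is a polynomial of degree at most $D$, and (11) holds identically in $a$ and $b$.

Finally, the diffeomorphism $\theta(y,z)=(\sinh y_1,\dots,\sinh y_r,z)$ preserves every $Z$. It carries contacts to contacts without changing the $\nu_l^z$. So $V\circ\theta$ also satisfies (11), and is also a polynomial. This is possible only if $V$ does not depend on $y$. q.e.d.

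Call a local symmetry $h$ *vertical* if $h-\mathrm{id}$ is vertical. For a sequence $h_j$ of such maps, put

$$\mu_j(x)=|h_jx-x|+|h_j^{-1}x-x|.$$

A bound for $\mu_j$ on a compact set will include the requirement that $\mu_j$ is defined there for large $j$.

**Lemma 4:**

*Let $h_j$ be vertical local symmetries, let $O$ be connected and open, and let $0<\varepsilon_j\to0$. Suppose $\mu_j/\varepsilon_j$ is eventually bounded on each compact subset of $O$. Then, along a subsequence,*

$$(h_j^{\pm1}-\mathrm{id})/\varepsilon_j\to\pm V\quad\text{locally uniformly on }O,$$

*where $V$ is a polynomial in $z$ of degree at most $D$.*

Proof:

Pass to a subsequence along which $v_j=(h_j-\mathrm{id})/\varepsilon_j$ converges to some $V$ in the weak-star sense on compact sets. By (9), $V$ satisfies (11) with $\le$ in place of $=$. The main step is to show that

$$v_j(p_j)\to V(p)\quad\text{whenever }p_j\to p\text{ and }p\text{ is a Lebesgue point of }V.\tag{12}$$

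Put $\tilde v_j(x)=v_j(p_j+\eta_jx)-V(p)$. Choose $\eta_j\to0$ so slowly that $\varepsilon_j/\eta_j\to0$ and $\tilde v_j\to0$ weak-star on every ball. A diagonal argument permits this: for fixed $\eta$ the limit is $V(p+\eta x)-V(p)$, which tends to $0$ in $L_1$ on balls as $\eta\to0$.

One constant bounds $\tilde v_j$ eventually on each ball. By (9) and $\sum\nu_l=0$, each contact gives

$$\sum_l\nu_l\cdot\tilde v_j(ax_l+b)\le o(1),\tag{13}$$

uniformly for $(a,b)$ in compact subsets of $(0,\infty)\times\Omega$.

We prove by downward induction on $k$ that

$$\int_L\varphi\,\tilde v_j\to0\quad\text{for every }k\text{-dimensional linear subspace }L\text{ and every }\varphi\in C_c(L).\tag{14}$$

For $k=d$ this is the weak-star convergence. For $k=0$ it is (12).

Let $k<d$ and assume (14) for $k+1$. We may take $\varphi\ge0$. Put

$$W_j(b)=\int_L\varphi(\xi)\,\tilde v_j(\xi+b)\,d\xi,$$

and let $w$ be a limit point of $W_j(0)$. Fix a contact, and group its indices into classes according to the value of $x_l$ modulo $L$. Let $J$ be a class and let $i\in J$. By (13),

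$$\sum_l\nu_l\cdot W_j\big(a(x_l-x_i)\big)\le o(1).$$

Average this over $a$, using a continuous probability density supported in $[\delta,2\delta]$.

For $l\notin J$, the averaged term is an integral of the form (14) over $L+\mathbb R(x_l-x_i)$, so it tends to $0$. For $l\in J$, the shift is along $L$ and can be transferred to $\varphi$. That term therefore differs from $\nu_l\cdot W_j(0)$ by an amount that tends to $0$ with $\delta$, uniformly for large $j$. Hence

$$\sum_{l\in J}\nu_l\cdot w\le0\quad\text{for every class }J.$$

These sums add up to zero, so each of them is zero. Thus (10) holds for $w$ and any nonzero $\zeta$ that vanishes on $L$. Since $w$ is vertical, $w=0$. This proves (14), and hence (12).

By (12),

$$(h_j^{-1}p-p)/\varepsilon_j=-v_j(h_j^{-1}p)\to-V(p)$$

a.e., and boundedly on compact sets. Applying (9) to $h_j^{-1}$ now gives the reverse inequality in (11). By Lemma 3, $V$ is a polynomial of the stated kind. Every point is then a Lebesgue point, so (12) gives locally uniform convergence for $h_j$, and hence for $h_j^{-1}$. q.e.d.

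The next proof combines Borel's growth argument with a rescaling of the kind used by Zalcman [19].

**Lemma 5:**

*Let $h_j$ be vertical local symmetries with $\mu_j\to0$ locally uniformly on $\Omega$. Put $S_j(R)=\max_{|x|\le R}\mu_j(x)$. For each $R_0\ge1$ there is $C$ such that $S_j(R_0)\le C\,S_j(1)$ for all large $j$.*

Proof:

If not, then along a subsequence $S_j(R_0)>0$ and $S_j(1)/S_j(R_0)\to0$.

Start at $R=R_0+2$. As long as

$$S_j\big(R-S_j(R)^{1/2}\big)<\tfrac12S_j(R),$$

replace $R$ by $R-S_j(R)^{1/2}$. The steps decrease geometrically, and their sum is less than $1$ for large $j$. Since $S_j(R_0)>0$, the process stops at some $R_j\in[R_0+1,R_0+2]$. Write $S_j^*=S_j(R_j)$.

Let the maximum $M_j$ of $(R_j-|x|)\mu_j(x)$ over $|x|\le R_j$ be attained at $p_j$, and put $\tau_j=R_j-|p_j|$. The stopping rule gives

$$\tau_jS_j^*\ge M_j\ge\tfrac12(S_j^*)^{3/2},\qquad\text{so}\qquad\varepsilon_j:=\mu_j(p_j)/\tau_j\le2(S_j^*)^{1/2}\to0.$$

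We may assume $R_j\to R$ and $p_j\to p$.

Suppose $|p|=R$, so that $\tau_j\to0$, and put $e=p/R$. Conjugate $h_j$ by $x\mapsto p_j+\tau_jx$. The displacement functions of the new vertical local symmetries satisfy $\tilde\mu_j(0)=\varepsilon_j$ and

$$\frac{\tilde\mu_j(x)}{\varepsilon_j}\le\frac{\tau_j}{R_j-|p_j+\tau_jx|}\longrightarrow\frac1{1-e\cdot x},$$

locally uniformly on the half-space $e\cdot x<1$. Lemma 4 yields a polynomial $V$ with $2|V(0)|=1$ and $2|V(-te)|\le1/(1+t)$ for all $t>0$. No such polynomial exists.

So $|p|<R$. Apply Lemma 4 on the ball $|x|<R$, with normalizing constants $M_j$. The limit $V$ has $V(p)\ne0$, so it does not vanish identically on the unit ball. Both $S_j(1)/M_j$ and $S_j(R_0)/M_j$ then have positive finite limits, a contradiction. q.e.d.

**Lemma 6:**

*Let $g$ be a symmetry, let $\rho_t$ be a smooth flow of symmetries of $\Omega$, and put $\phi_t=g^{-1}\rho_tg$. There is a polynomial field $V$ on $\mathbb R^s$, of degree at most $D$, such that on each ball, for all sufficiently small $|t|$,*

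$$\phi_t(y,z)=\big(\psi_{1,t}(y_1),\dots,\psi_{r,t}(y_r),\ \exp(tV)z\big).\tag{15}$$

*Here the $\psi_{i,t}$ are continuous and strictly increasing, and $\exp(tV)$ is the local flow of $V$.*

Proof:

By Lemma 1, on each ball $\phi_t$ is a local symmetry for small $t$, and it tends uniformly to the identity. Lemma 2(c) gives the form of its $y$-coordinates.

Let $t_j=1/j$. On cubes that increase slowly to $\Omega$, let $h_j$ be $\phi_{t_j}$ followed by the inverses of the maps $\psi_{i,t_j}$. By Lemma 2(b), $h_j$ is a vertical local symmetry. Also $\mu_j\to0$ locally uniformly.

Put $\varepsilon_j=\max(S_j(1),t_j)$. By Lemmas 5 and 4, along a subsequence,

$$(h_j-\mathrm{id})/\varepsilon_j\to V\text{ locally uniformly on }\Omega,\qquad t_j/\varepsilon_j\to c\in[0,1].$$

If $c=0$, then $\varepsilon_j=S_j(1)$ eventually, so $V\ne0$.

Fix a ball and a small $t>0$. For $x$ in the ball and $0\le i\le t/\varepsilon_j$, the points $\phi_{it_j}x$ stay in a fixed larger ball, because $it_j\le t$. Their $z$-coordinates satisfy

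$$z_{i+1}=z_i+\varepsilon_j\big(V(z_i)+o(1)\big)$$

uniformly. By the convergence of Euler's method, the $z$-coordinate of $\phi_{ct}x$ is $\exp(tV)z_0$. If $c$ were $0$, this would force $V=0$. Hence $c>0$, and replacing $V$ by $V/c$ gives (15) for positive times. Negative times follow by inversion. q.e.d.

**Proof of Theorem 1:**

Part (i) follows from Lemma 2(b). For (ii), fix a symmetry $g$. We treat the $y$-coordinates in (I) and (III), and the $z$-coordinates in (II). Note that for $x\in U_g$, the identity $\phi_tx=g^{-1}\rho_tgx$ holds exactly for all small $t$, by continuity.

(I)

Fix $i\le r$ and a bounded open interval $I$. Let $Q$ be smooth, positive on $I$ and zero elsewhere. Apply Lemma 6 to the flow $\dot y_i=Q(y_i)$, which fixes the other coordinates.

Let $x\in U_g$, and let $t\ne0$ be small. Then $\phi_tx\ne x$ if and only if $y_i(gx)\in I$. In particular, the field $V$ in (15) vanishes on a nonempty open set, so

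$$V=0\quad\text{for these flows.}\tag{16}$$

Let $A_k(I)$ be the Borel set of real numbers that are moved by $\psi_{k,1/j}$ for infinitely many $j$. Within $U_g$ we have

$$\{y_i\circ g\in I\}=\bigcup_{k=1}^r\{y_k\in A_k(I)\}.$$

The left side is open and nonempty, so some $A_k(I)$ has positive measure. If $I$ and $I'$ are disjoint, and $A_k(I)$ and $A_{k'}(I')$ both have positive measure, then $k=k'$. Otherwise the two left sides would intersect.

Any two bounded intervals are both disjoint from some third one. Hence a single index $k=\sigma(i)$ serves for all $I$, and the other sets $A_k(I)$ are null. It follows that

$$y_i\circ g=\alpha_i(y_{\sigma(i)})\quad\text{a.e.}$$

for some Borel function $\alpha_i$. The same holds for $g^{-1}$, and composing the two shows that $\sigma$ is a permutation.

(II)

By (16), $z\circ g^{-1}$ is locally constant along every line in $U_{g^{-1}}$ parallel to a $y_i$-axis. The same is true of $z\circ g$ in $U_g$. So near any point of $U_g$ and its image, we have $z\circ g=\beta(z)$ and $z\circ g^{-1}=\gamma(z)$, where $\beta$ and $\gamma$ are mutually inverse local homeomorphisms.

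Let $V_1,\dots,V_s$ be the fields that Lemma 6 attaches to the translations along the $z$-axes. Let $V_0$ be the field attached to $x\mapsto e^tx$. For small $t$,

$$\gamma(z+te_k)=\exp(tV_k)\gamma(z),\qquad\gamma(e^tz)=\exp(tV_0)\gamma(z).$$

Thus $\gamma$ has continuous partial derivatives $V_k\circ\gamma$. By the same argument $\beta$ is $C^1$, so both are local diffeomorphisms. Differentiating gives $\beta^*e_k=V_k$ for $0\le k\le s$.

In particular, $V_1,\dots,V_s$ are linearly independent there, and (4) becomes

$$V_0=\sum_{k=1}^s\beta_kV_k.$$

The polynomials $V_k$ do not depend on the point of $U_g$ that we chose. By Cramer's rule, $z\circ g$ is therefore one rational function $\beta(z)$ throughout $U_g$, of degree at most $sD$. The same holds for $g^{-1}$, so $\beta$ is birational.

Let $\mathcal P$ be the span of the fields $\beta^*e_k$, $0\le k\le s$, over all symmetries $g$. Its members have degree at most $D$, and it contains $e_0,\dots,e_s$. Since the maps $\beta$ form a group, each of them satisfies $\beta^*\mathcal P=\mathcal P$.

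(III)

Choose a line parallel to the $y_{\sigma(i)}$-axis such that almost every point of it lies in $U_g$ and satisfies the formulas of (I). On the part of this line in $U_g$, all coordinates of $g$ except $y_i$ are constant, by continuity.

By Lemma 1(b), $\alpha_i$ thus agrees a.e. with a continuous injection on an open set $U\subset\mathbb R$ of full measure, and this injection has a closed graph. It is strictly monotone on each component of $U$, and it tends to $+\infty$ or $-\infty$ at each finite end of a component.

By injectivity, each of these two limits occurs at most once. So $U$ is $\mathbb R$ or $\mathbb R$ minus one point. The image is dense, because $g$ maps onto a set of full measure.

In the first case, $\alpha_i$ is a homeomorphism of $\mathbb R$. In the second, it maps the two half-lines onto two half-lines with a common end point. It tends to that point at $\pm\infty$, and to $\infty$ at the omitted point. In both cases it extends to a homeomorphism of the circle. q.e.d.

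**Proof of Theorem 2:**

Clearly (b) implies (a). Assume (a), and apply Theorem 1 to the family (3). If $d_0>0$, then $F_n$ ignores the $u$-coordinate of $x'$. Almost surely every cell then has measure zero or infinity, so $f_n=0$. This contradicts consistency, and (c) follows.

Assume (c). We construct a rule in (I) and (II), and prove its consistency in (III).

(I)

We first use a fixed number of observations to choose a member of $\Gamma=\Gamma(\mathcal P)$. This step is omitted if $s=0$.

By (4), each $\gamma\in\Gamma$ can be written as $P/q$, with $q$ and the components of $P$ of degree at most some $D'$. Let $m$ be the dimension of the space of polynomials on $\mathbb R^s$ of degree at most $2D'$. For $\mathbf z,\mathbf z'\in(\mathbb R^s)^m$, write $\mathbf z\sim\mathbf z'$ if some $\gamma\in\Gamma$ extends to a local homeomorphism at each $z_l$ and sends $\mathbf z$ to $\mathbf z'$.

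This is an equivalence relation. Since the degrees are bounded, it is semialgebraic by the Tarski–Seidenberg theorem. We use two facts from [16, Chapters 3 and 6]:

- A semialgebraic equivalence relation has a semialgebraic set of representatives.
- A semialgebraic function is continuous off a closed null set.

Let $\mathbf c$ be the representative of $\mathbf z$. For a.e. $\mathbf z$, no nonzero polynomial of degree at most $2D'$ vanishes at all the $z_l$. For such $\mathbf z$, the map $\gamma_{\mathbf z}\in\Gamma$ that sends $\mathbf z$ to $\mathbf c$ is unique. Indeed, if $P/q$ and $P'/q'$ both do so, then $Pq'-P'q$ vanishes at every $z_l$.

Hence $(\mathbf z,z)\mapsto\gamma_{\mathbf z}(z)$ is semialgebraic, and for each $\beta\in\Gamma$,

$$\gamma_{\beta\mathbf z}\circ\beta=\gamma_{\mathbf z}\quad\text{for a.e. }\mathbf z.\tag{17}$$

(II)

Let $k=\lfloor n^{1/(4d)}\rfloor$, and use the trivial partition while $k<m$. For each $i$, the $y_i$-coordinates of $X_1,\dots,X_k$ cut the circle $\mathbb R\cup\{\infty\}$ into $k$ arcs. Divide $\mathbb R^s$ into the cubes of side $1/k$ that fill $[-k,k)^s$, and one remaining piece. Let $\mathbf z$ consist of the $z$-coordinates of $X_1,\dots,X_m$.

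Put two points in the same cell if their $y_i$-coordinates lie in the same arc for every $i$, and $\gamma_{\mathbf z}$ sends their $z$-coordinates into the same piece. The points at which this prescription is undefined form one more cell.

The resulting $F_n$ is locally constant at almost every point, so (B) holds. Homeomorphisms of the circle carry arcs to arcs. Together with (17), this shows that every member of $G$ is a symmetry.

(III)

For an integrable $\varphi$, let $\bar\varphi_n(x)$ be its average over $\Delta_n(x)$, taken to be $0$ on cells of zero or infinite measure. The number of cells is at most some $M_n=O(n^{1/2})$, and the cells depend only on $X_1,\dots,X_k$. Conditioning on these observations and using the Cauchy–Schwarz inequality,

$$E\int|f_n-\bar f_n|\le\frac{2k}n+\Big(\frac{M_n}{n-k}\Big)^{1/2}\to0.$$

For a.e. $x$ with $f(x)>0$, the diameter of $\Delta_n(x)$ tends to $0$ almost surely. This is because each $y_i(x)$ is approached by observations from both sides, and $\gamma_{\mathbf z}^{-1}$ is continuous at $\gamma_{\mathbf z}(z(x))$.

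Let $\varphi\ge0$ be continuous with compact support. Since $\int\bar f_n\le1$,

$$\tfrac12\int|f-\bar f_n|\le\int(f-\bar f_n)^+\le2\int|f-\varphi|+\int_{\{f>0\}}(\varphi-\bar\varphi_n)^+ .$$

The expectation of the last integral tends to $0$ by dominated convergence, and $\int|f-\varphi|$ can be made arbitrarily small. This proves (b). q.e.d.

We can now answer the two questions raised at the beginning. On the line, only the fractional linear maps lie between the invariance of Scott's rule and that of Van Ryzin's.

**Corollary 1:** *Let $d=1$, and let a partition rule satisfy (A) and (B). If it has one symmetry that is not of the form $(ax+b)/(cx+e)$, then it cuts only at order statistics: almost surely, each cell is a union of sample spacings up to a null set. The two unbounded intervals count as spacings.*

Proof:

The birational maps of the line are fractional linear, so $s=0$ and $F_n$ is a function of ranks. Being symmetric in $x$ and $x'$, it is a.e. constant on the pairs in one spacing. The constant is $1$, because there are only countably many cells. q.e.d.

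Rank statistics on the line are distribution-free because their symmetries carry any positive density to any other. Under (A) and (B), this mechanism has no truly multivariate version.

**Corollary 2:** *Let a statistic on $(\mathbb R^d)^m$ satisfy (A) and (B). Suppose any smooth positive density can be carried to any other by one of its symmetries. Then the statistic is a.e. a function of the ranks of a single linear combination of the variables.*

Proof:

A birational map carries a rational density to a rational density, so it cannot carry a product of Cauchy densities to a normal density. By (5), it follows that $s=0$. Maps of the form (5) preserve the independence of $y_1,\dots,y_r$, so $r\le1$. q.e.d.

**Corollary 3:** *Let $d\ge2$, and let a statistic satisfy (A) and (B) and not be a.e. constant. Suppose it is invariant under a connected irreducible group of linear maps, such as the rotations. Then all its symmetries are birational of bounded degree.*

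Proof:

By (5), the linear group preserves the $u$-subspace, which is proper. So $d_0=0$. The group also permutes the hyperplanes $\{y_i=0\}$. Being connected, it fixes each of them, so $r=0$. q.e.d.

We close with a remark on the hypotheses. Scale invariance cannot be omitted from Theorem 1. The indicator of $|x_1-x_2|<1$ on $\mathbb R^2$ is not a rank statistic, yet it is preserved by every increasing diffeomorphism of the line that commutes with $x\mapsto x+1$. We do not know whether condition (B) can be omitted.
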